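# Sharp Worst-Case Amplification in Free-Will Arbitrary Time Consensus with Diffusive Coupling, and a Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We first determine how much the free-will arbitrary time (FwAT) average consensus law of Tran, Trinh, Nguyen and Ahn can amplify the largest local error $\|Lx\|_\infty$ before its deadline. The worst case is taken over fixed, undirected, connected graphs with $n$ agents. For infinitesimal initial errors, the amplification is $n^{\kappa+o(1)}$ with $\kappa=(2-\sqrt2)/4$, and it grows as a power of $n$ on every family of bounded-degree expanders. Both statements persist when the exponential is replaced by any smooth coupling with positive slope at zero. For initial errors bounded by any fixed $K\ge960$, the amplification of the exponential law is of order $n$. This order is attained on rings, whose linearized dynamics are uniformly bounded. We then give a smooth law that uses the same messages, reaches the average at the deadline uniformly in the initial state, and has amplification growing as slowly with $n$ as the designer wishes.

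## I. Introduction

Prescribed-time consensus laws let the designer fix the settling time in advance [2], [3]; see [4] for a recent review. Tran, Trinh, Nguyen and Ahn [1] found a gap in the analysis of the FwAT law in [3] and introduced

$$u=\frac{\eta}{t_f-t}\,Le^{-Lx}.\tag{1}$$

Each agent measures the sum of its relative states and broadcasts this number. The law is smooth, preserves the average, and meets the deadline from every initial state. Its aim is a guarantee that depends on neither the initial condition nor the system parameters. However, the analysis in [1] uses the Euclidean norm, which does not show what happens to an individual agent in a large network.

Size-independent bounds on individual errors are the subject of string stability and scalability theory [5], [6]. Linear consensus laws are examined from this viewpoint in [7], [8]. In particular, [7] shows that high-order consensus loses stability when the algebraic connectivity tends to zero. The linearization of (1) is generated by $-L^2$, and its semigroup is Markovian only on complete graphs [9]. Functions of the Laplacian on infinite trees are studied in [10]. On a ring, (1) is a finite-difference form of the crystal surface equation $h_t=\Delta e^{-\Delta h}$ [11], which has been treated through small-data estimates [12] and through weak solutions whose Laplacian may be a singular measure [13]. To our knowledge, none of these works determines how the transient of (1) depends on the number of agents.

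This note makes four contributions.

- First, (1) amplifies small errors by a power of $n$ on every bounded-degree expander family. Good connectivity therefore does not prevent the problem.
- Second, the exact worst-case exponent for small errors is $\kappa=(2-\sqrt2)/4\approx0.146$. The first two results do not depend on the choice of smooth coupling, provided its slope at zero is positive.
- Third, on rings a separate, nonlinear mechanism amplifies large, slowly varying errors by a factor of order $n$. No graph has a larger order.
- Fourth, a modified law retains the deadline and the convergence uniform in the initial state. Its amplification is at most $1+\omega(n)$ on every connected graph, for any chosen positive sequence $\omega(n)\to\infty$.

Section II sets up the problem. Sections III and IV treat small and large errors, respectively. Section V presents the modified law, and Section VI closes the note.

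## II. Preliminaries

*Notation.* Scalar functions act on vectors entrywise, as do products inside the average $\langle f\rangle=\frac1n\sum_if_i$. We write $s_+=\max\{s,0\}$, and $\mathbf 1$ is the vector of ones.

### A. Graph theory

**Assumption 1.** The graph $\mathcal G$ is fixed, undirected, unweighted and connected, and has $n\ge2$ nodes.

This assumption holds throughout. The Laplacian is $L$, its smallest positive eigenvalue is $\lambda_2$, the maximum degree is $\Delta$, and the diameter is $d$. A *bounded-degree expander family* has $n\to\infty$, with $\Delta$ bounded and $\lambda_2$ bounded away from zero. We use two published results.

**Lemma 1** (Liskevich and Perelmuter [14], applied to $e^{-tL}$). For $2\le p<\infty$, the matrix $e^{-\zeta L}$ is a contraction on complex $\ell^p$ whenever $|\arg\zeta|\le\arccos(1-2/p)$.

**Lemma 2** (Wiener's dominated ergodic theorem [15]). For an $n$-periodic sequence $r$, let $M_a=\sup_{m\ge1}\frac1m\sum_{i=0}^{m-1}|r_{a-i}|$. Then $\langle M^2\rangle\le4\langle r^2\rangle$.

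### B. FwAT consensus and its amplification

The agents obey $\dot x=u$ on $[t_0,t_f)$, with $\eta>0$ and $u=0$ from $t_f$ on. Define the consensus error and the *local errors* by

$$\delta=x-\langle x\rangle\mathbf 1,\qquad z=-Lx.$$

Thus $z_i$ is the number that agent $i$ measures and broadcasts, and $\langle z\rangle=0$. A prime denotes differentiation with respect to

$$\tau=\eta\ln\frac{t_f-t_0}{t_f-t}\in[0,\infty).$$

With $w=e^z$, the law (1) becomes

$$x'=Lw,\qquad z'=-L^2w.\tag{2}$$

The norm $\|\delta\|_2$ is nonincreasing [1], so solutions exist for all $\tau\ge0$.

**Definition 1.** For $K>0$, the *amplification* of a law on $\mathcal G$ is

$$\Gamma_K(\mathcal G)=\sup\{\|z(\tau)\|_\infty/K:\ \tau\ge0,\ \|z(0)\|_\infty\le K\}.$$

The *small-signal amplification* of (1) is

$$\Gamma_0(\mathcal G)=\sup\{\|e^{-\tau L^2}\psi\|_\infty:\ \tau\ge0,\ \psi\perp\mathbf 1,\ \|\psi\|_\infty\le1\}\ge1.$$

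Neither quantity depends on $\eta$ or $t_f$.

**Lemma 3.** Consider $x'=L\phi(z)$, where $\phi$ is $C^2$ and $\phi'(0)>0$. Then $\Gamma_K\to\Gamma_0$ as $K\to0$. The same holds if $z$ is replaced by $\delta$ in the definition of $\Gamma_K$.

*Proof.* On $\mathbf 1^\perp$ we have $z'=-\phi'(0)L^2z+O(\|z\|^2)$, and the linear part is Hurwitz. Small solutions therefore decay exponentially. Variation of constants gives $z(\tau)=e^{-\phi'(0)\tau L^2}z(0)+O(K^2)$, uniformly in $\tau$. Every vector in $\mathbf 1^\perp$ is an admissible $z(0)$. The argument for $\delta$ is identical. ∎

Thus a large $\Gamma_0$ also means that agents travel far outside the interval spanned by their initial states.

For (2), set

$$A=\langle w\rangle,\qquad B=\langle(Lw)^2\rangle,\qquad Q=\langle w\,(L^2w)^2\rangle.$$

Differentiation gives

$$A'=-B,\qquad B'=-2Q,\tag{3}$$

which are the graph forms of identities in [13, Sec. 1.2]. Jensen's inequality gives $A\ge1$ and

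$$\tfrac12\langle|z|\rangle=\langle z_+\rangle\le\ln\langle e^{z_+}\rangle\le\ln(1+A).\tag{4}$$

**Lemma 4.** Under (1), $\Gamma_K(\mathcal G)\le3n$ for every $K>0$. Moreover, $\sup_{x(t_0)}\|\delta(t)\|_2\to0$ as $t\to t_f$.

*Proof.* If $K\ge1$, then (3) and (4) give $\|z\|_\infty\le n\langle z_+\rangle\le n\ln(1+e^K)\le\frac32nK$.

In general, $e^s-1-s\ge\frac13\min\{|s|,s^2\}$. Since $\langle z\rangle=0$, it follows that

$$\min\{\|z\|_\infty,\|z\|_\infty^2\}\le3n(A-1).\tag{5}$$

If $K\le1$, then $A-1\le A(0)-1\le K^2$, and (5) gives $\|z\|_\infty\le3nK$.

Finally, $\min_iw_i\le1$, so $A-1\le\|w-A\mathbf 1\|_2\le\sqrt{nB}/\lambda_2$. By (3), $A-1\le n/(\lambda_2^2\tau)$ for every initial state. Now use (5) and $\|\delta\|_2\le\|z\|_2/\lambda_2$. ∎

We call the last property *uniform convergence*. The linear law $u=\eta z/(t_f-t)$ does not have it, so it is a real benefit of the nonlinearity in (1).

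## III. Amplification of Small Errors

This section first shows that a spectral gap forces amplification on sparse graphs. It then identifies the worst-case exponent. By Lemma 3, both results apply to every coupling considered there.

### A. Expander graphs

**Theorem 1.** Every graph satisfying Assumption 1 has

$$\Gamma_0(\mathcal G)\ge\tfrac13\,n^{\theta},\qquad \theta=\Big(\frac{\lambda_2\,d}{16\Delta\ln n}\Big)^4\ge\Big(\frac{\lambda_2}{16\Delta\ln(\Delta+1)}\Big)^4.$$

In particular, $\Gamma_0$ grows at least as a positive power of $n$ on every bounded-degree expander family.

*Proof.* Take two nodes at distance $d$. Their balls of radius $\lceil d/2\rceil-1$ are disjoint, so one of them, centered at a node $a$, has at most $n/2$ nodes. Let $\psi$ equal $1$ on this ball and a constant outside it, chosen so that $\psi\perp\mathbf 1$. Then $\|\psi\|_\infty=1$. Consider the entire function

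$$F(\zeta)=(e^{-\zeta L}\psi)_a.$$

Let $T_1=d/(8\Delta)$. The random walk generated by $-L$ makes at most $\Delta T_1$ jumps on average by time $T_1$. It needs at least $d/2$ jumps to leave the ball from $a$. By Markov's inequality, this has probability at most $1/4$. Hence $F(T_1)\ge1/2$.

For $|\arg\zeta|<\pi/4$, the classical subordination formula reads

$$e^{-\zeta L}=\int_0^\infty\frac{\zeta}{2\sqrt\pi\,s^{3/2}}\,e^{-\zeta^2/(4s)}\,e^{-sL^2}\,ds.$$

The scalar kernel has $L^1$ norm $|\zeta|/\sqrt{\operatorname{Re}\zeta^2}$. Therefore

$$|F(\zeta)|\le2^{1/4}\Gamma_0\qquad\text{for }|\arg\zeta|\le\pi/8.$$

Let $T=2\ln n/\lambda_2$. In the same sector, for $|\zeta|\ge T$,

$$|F(\zeta)|\le\sqrt n\,e^{-\lambda_2\operatorname{Re}\zeta}\le n^{1/2-2\cos(\pi/8)}<1/n.$$

In particular, $T_1<T$.

Apply the maximum principle to $F(\zeta)\,n^{(\zeta/T)^4}$ on $\{|\arg\zeta|\le\pi/8,\ |\zeta|\le T\}$. The second factor has modulus $1$ on the two rays and at most $n$ on the arc. So the product is bounded by $2^{1/4}\Gamma_0$. At $\zeta=T_1$ this gives $\frac12n^\theta\le2^{1/4}\Gamma_0$. The lower bound on $\theta$ follows from $n\le(\Delta+1)^d$. ∎

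### B. The worst-case exponent

**Theorem 2.** Let $\kappa=(2-\sqrt2)/4$ and $0<\varepsilon<\kappa$. There are positive constants $C_\varepsilon,c_\varepsilon,\Delta_\varepsilon$ such that:

1. every graph satisfying Assumption 1 has $\Gamma_0\le C_\varepsilon n^{\kappa+\varepsilon}$;
2. for every sufficiently large $n$, some such graph with $\Delta\le\Delta_\varepsilon$ has $\Gamma_0\ge c_\varepsilon n^{\kappa-\varepsilon}$.

Consequently, $\max_{\mathcal G}\Gamma_0(\mathcal G)=n^{\kappa+o(1)}$.

*Proof of 1).* We use the standard holomorphic functional calculus. Put $1/p=\kappa+\varepsilon$ and $\vartheta=\arccos(1-2/p)$. Since $1-2\kappa=1/\sqrt2$, we have $\vartheta>\pi/4$. Fix $\vartheta_1\in(\pi/2-\vartheta,\pi/4)$, and write $N=\sqrt\tau L$.

If $\arg\zeta=\vartheta_1$, then $\operatorname{Re}(e^{i\vartheta}\zeta)<0$ and

$$(N-\zeta)^{-1}=e^{i\vartheta}\int_0^\infty e^{se^{i\vartheta}(\zeta-N)}\,ds.$$

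Lemma 1 yields

$$\|(N-\zeta)^{-1}\|_{p\to p}\le\frac1{|\zeta|\,|\cos(\vartheta+\vartheta_1)|}.$$

By conjugation, the same bound holds for $\arg\zeta=-\vartheta_1$. Cauchy's formula along the positively oriented boundary of the sector $|\arg\zeta|<\vartheta_1$ gives

$$e^{-N^2}=e^{-N}+\frac1{2\pi i}\int\big(e^{-\zeta^2}-e^{-\zeta}\big)(\zeta-N)^{-1}\,d\zeta.$$

The scalar factor is $O(|\zeta|)$ at zero, and it decays exponentially on the rays because $\vartheta_1<\pi/4$. Hence $\|e^{-\tau L^2}\|_{p\to p}\le C_\varepsilon$, independently of $\tau$ and $\mathcal G$. The claim follows from $\|f\|_\infty\le\|f\|_p\le n^{1/p}\|f\|_\infty$. ∎

*Proof of 2).* We construct an approximate eigenvector of $L$ whose eigenvalue has a square with negative real part. The model is the nonreal $\ell^p$ spectrum of a homogeneous tree [10], with the branching ratio pushed toward one. Constants $c_1,c_2,c_3$ below depend only on $\varepsilon$.

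*Choice of the eigenvalue.* Fix $\alpha\in(\kappa-\varepsilon,\kappa)$ and put $s=\alpha+i\sqrt{\alpha(1-\alpha)}$. The number $s(1-s)$ has positive real part, and the sine of its argument is $1-2\alpha>1/\sqrt2$. For $q=2^{1/m}$, define

$$\lambda=1+q-q^{1-s}-q^s=(1-q^{-s})(q-q^s).$$

As $m\to\infty$, we have $\lambda/(\ln q)^2\to s(1-s)$. Fix $m\ge2$ so large that $\operatorname{Re}\lambda^2<0$.

Let

$$S(y)=\begin{pmatrix}(1+y-\lambda)/y&-1/y\\1&0\end{pmatrix}.$$

The eigenvalues of $S(q)$ are $q^{-s}$ and $q^{s-1}$. So $S(q)^m$ has spectral radius $2^{-\alpha}$.

For a large integer $a_0$, put $a_k=\lfloor a_0q^k\rfloor$ for $0\le k<m$, and extend by $a_{k+m}=2a_k$. The ratios $q_k=a_{k+1}/a_k$ are $m$-periodic and tend to $q$ as $a_0\to\infty$. Fix $a_0$ so that $S(q_{m-1})\cdots S(q_0)$ has spectral radius below $2^{-(\kappa-\varepsilon)}$. Then the solution of

$$(f_k-f_{k-1})+q_k(f_k-f_{k+1})=\lambda f_k,\qquad f_{-1}=f_0=1,\tag{6}$$

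satisfies $|f_k|\le c_12^{-(\kappa-\varepsilon)k/m}$.

*Construction of the graph.* Let $D=a_0\cdots a_{m-1}$, so that each $Dq_k$ is an integer. Layer $k\ge0$ has $Da_k$ nodes, numbered from zero. Make layer $0$ a clique. Join node $j$ of layer $k+1$ to nodes $jD,\dots,jD+D-1$, modulo $Da_k$, of layer $k$.

Each node of layer $k$ then has $Dq_k$ neighbors in the next layer and, for $k\ge1$, $D$ neighbors in the previous one. Fill the layers in order until $n$ nodes are used, and let $R$ index the last, possibly incomplete, layer. The graph is connected, its degrees are bounded independently of $n$, and $n\le c_22^{R/m}$.

*The estimate.* Let $f$ take the value $f_k$ on layer $k$. By (6), $(L-D\lambda)f$ vanishes outside the last two layers. With $\mu=(D\lambda)^2$, the vector

$$h=(L^2-\mu)f=(L+D\lambda)(L-D\lambda)f$$

therefore satisfies $\|h\|_\infty\le c_3n^{-(\kappa-\varepsilon)}$. Since $\operatorname{Re}\mu<0$,

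$$f=\int_0^\infty e^{\mu\tau}e^{-\tau L^2}h\,d\tau.$$

Splitting off the mean shows that $\|e^{-\tau L^2}\|_{\infty\to\infty}\le1+2\Gamma_0\le3\Gamma_0$. This norm is a maximal absolute row sum, so the bound also holds for complex vectors. We conclude that

$$1\le\|f\|_\infty\le\frac{3c_3\,\Gamma_0}{|\operatorname{Re}\mu|}\,n^{-(\kappa-\varepsilon)}.\qquad∎$$

*Example 1.* Complete binary trees come close to the worst case. They satisfy (6) with $m=D=1$ and $q_k=q=2$. On the line $\operatorname{Re}s=0.14$, we have $\operatorname{Re}\lambda\ge3-2^{0.86}-2^{0.14}>0$ and

$$\max(\operatorname{Im}\lambda-\operatorname{Re}\lambda)=\sqrt{2(4^{0.86}+4^{0.14})}-3>0.$$

So some $s$ on this line has $\operatorname{Re}\lambda^2<0$. The last step of the proof gives $\Gamma_0\ge c\,n^{0.14}$ for an absolute constant $c>0$.

## IV. Amplification of Large Errors on Rings

This section concerns the exponential law (1) on the ring $\mathcal C_n$, $n\ge3$. We show that its linearization is uniformly bounded, while the nonlinear system attains the order of the upper bound in Lemma 4.

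### A. The linearized dynamics

**Lemma 5.** $\sup_n\Gamma_0(\mathcal C_n)<\infty$.

*Proof.* The matrix $e^{-\tau L^2}$ is convolution with the periodization of the sequence $(k_j)$ whose Fourier series is $e^{-\tau(2-2\cos\xi)^2}$. With $J=1+\tau^{1/4}$, Parseval's identity gives $\sum k_j^2=O(1/J)$ and $\sum j^2k_j^2=O(J)$. Hence

$$\Big(\sum_j|k_j|\Big)^2\le\sum_j\frac1{J^2+j^2}\,\sum_j(J^2+j^2)k_j^2=O(1).\qquad∎$$

### B. Concentration of the error on one agent

The following inequality is proved in the Appendix.

**Lemma 6.** On $\mathcal C_n$, for every $z\in\mathbb R^n$ and $w=e^z$,

$$\langle z\,Lw\rangle\le16\sqrt B+26\,\langle|z|^3\rangle^{1/3}Q^{1/3}.$$

**Theorem 3.** Consider (1) on $\mathcal C_n$ from an initial state $x_0$ with $\|Lx_0\|_\infty\le K$, where $K\ge1$. Put

$$\gamma=\frac{x_0^\top Lx_0}{2n^3K^2}.$$

If $\gamma K\ge6$, then

$$\sup_{t_0\le t<t_f}\|z(t)\|_\infty\ge(\gamma/24)^{3/2}\,nK.$$

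The quantity $\gamma$ is unchanged when $x_0$ and $K$ are scaled together. If $z(0)$ samples a fixed nonconstant smooth periodic profile, with its mean removed, then $\gamma$ stays bounded away from zero as $n\to\infty$. The theorem thus covers every such profile at sufficiently large amplitude.

*Proof.* Let $Z=\sup_\tau\|z(\tau)\|_\infty$ and $E=\frac12\langle x\,Lx\rangle$. Then $E(0)=\gamma n^2K^2$ and $E'=-\langle z\,Lw\rangle$. The idea is that $E$ must lose an amount quadratic in $K$, whereas the first term in Lemma 6 accounts only for an amount linear in $K$.

Let $\tau_1$ be the first time at which $A\le e$. It is finite by the proof of Lemma 4.

*The energy at $\tau_1$.* The increments $x_{i+1}-x_i$ have mean zero, and their consecutive differences are the $z_i$. By (4), their range at $\tau_1$ is at most $n\langle z_+\rangle\le n\ln(1+e)$. Their mean square is at most a quarter of the squared range. Hence

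$$E(\tau_1)\le n^2/4.\tag{7}$$

As $E(0)\ge6n^2K$, this forces $\tau_1>0$.

*A lower bound on $B$.* The nonzero eigenvalues of $L$ are $4\sin^2(\pi k/n)\ge16k^2/n^2$ for $1\le k\le n/2$, each of multiplicity at most two. Let $L^+$ be the pseudoinverse and $e_i$ a coordinate vector. By symmetry,

$$n\|L^+e_i\|_2^2=\operatorname{tr}\big((L^+)^2\big)\le\frac{2n^4}{256}\sum_{k\ge1}k^{-4}\le\frac{n^4}{100}.$$

Since $w-A\mathbf 1=L^+Lw$ and $\min_iw_i\le1$, we obtain $A-1\le n^2\sqrt B/10$. On $[0,\tau_1]$, where $A\ge e$, this implies

$$A/\sqrt B\le\beta:=n^2/6.\tag{8}$$

*Time integrals.* All integrals are over $[0,\tau_1]$. By (3), $\int B/A=\ln A(0)-1\le K-1$. With (8), this gives

$$\int\sqrt B\le\beta(K-1),\qquad\int B^{3/4}A^{-1/2}\le\beta^{1/2}K.\tag{9}$$

Also $(B^{-1/2})'=QB^{-3/2}$. Integration by parts yields

$$\int AQB^{-3/2}=\Big[\frac A{\sqrt B}\Big]_0^{\tau_1}+\int\sqrt B\le\beta K.$$

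By Hölder's inequality,

$$\int Q^{1/3}\le\Big(\int AQB^{-3/2}\Big)^{1/3}\Big(\int B^{3/4}A^{-1/2}\Big)^{2/3}\le\beta^{2/3}K.\tag{10}$$

*Conclusion.* By (4), $\langle|z|\rangle\le2\ln(1+e^K)\le3K$, so $\langle|z|^3\rangle\le3KZ^2$. Integrate Lemma 6 and use (7), (9) and (10):

$$E(0)\le\frac{n^2}4+16\beta K+26(3KZ^2)^{1/3}\beta^{2/3}K\le3n^2K+12(nK)^{4/3}Z^{2/3}.$$

Dividing by $n^2K^2$ gives $\gamma\le3/K+12\,(Z/(nK))^{2/3}$. Since $3/K\le\gamma/2$, the claim follows. ∎

The sum $\sum_i|z_i|$ never exceeds $3nK$. So at the peak a single agent carries a fraction of the total local error that is bounded below in terms of $\gamma$ alone.

**Corollary 1.** For all $n\ge3$ and $K\ge960$,

$$4\cdot10^{-6}\,n\le\Gamma_K(\mathcal C_n)\le\max_{\mathcal G}\Gamma_K(\mathcal G)\le3n.$$

*Proof.* Take $z_i(0)=K\cos(2\pi i/n+\varphi)$ with any phase $\varphi$. Then $E(0)=K^2/(4\lambda_2)$, so $\gamma\ge1/(16\pi^2)>1/160$. Apply Theorem 3 and Lemma 4. ∎

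*Example 2.* Reflection-symmetric solutions on $\mathcal C_{2\ell}$ restrict to solutions on a path with $\ell$ nodes. Solutions that depend on only one coordinate extend to Cartesian products. Hence $\Gamma_K\ge4\cdot10^{-6}\ell$ for $K\ge960$ on every path, grid or torus with a side of $\ell\ge3$ nodes.

All these lower bounds also apply to the double-integrator law of [1, Sec. IV]. If the initial velocity equals the right-hand side of (1), its tracking error stays zero and the positions follow (2).

## V. A Consensus Law With Slowly Growing Amplification

The previous sections point to two changes. Small errors should be handled by one-hop diffusion, since no coupling covered by Lemma 3 avoids Theorem 1. Large errors should be penalized on both sides, whereas the exponential is bounded on the negative half-line.

### A. Proposed consensus law

Let $g$ be smooth and convex on $[0,\infty)$, with $g(0)=0$ and $g(s)\ge s$. Define

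$$\Phi(s)=\begin{cases}(|s|-1)\,e^{-1/(|s|-1)}\,e^{g(|s|)},&|s|>1,\\0,&|s|\le1.\end{cases}$$

For $s>1$, both $(s-1)e^{-1/(s-1)}$ and $e^{g(s)}$ are positive, increasing and convex. So $\Phi$ is smooth, even and convex. With $\phi=\Phi'$ and $\mathcal N_i$ the neighbors of agent $i$, we propose

$$u_i=\frac{\eta}{t_f-t}\Big[z_i+\sum_{j\in\mathcal N_i}\big(\phi(z_i)-\phi(z_j)\big)\Big].\tag{11}$$

As in (1), agent $i$ broadcasts only $z_i$. While $\|z\|_\infty\le1$, (11) is a linear prescribed-time law of the type in [2].

### B. Convergence analysis

**Theorem 4.** Under Assumption 1, the law (11) has the following properties.

1. It preserves the average, and $\sup_{x(t_0)}\|\delta(t)\|_2\to0$ as $t\to t_f$. If $\eta>1/\lambda_2$, then $u(t)\to0$ along each trajectory.
2. If $K=\|z(t_0)\|_\infty$, then for all $t$,
$$\|z(t)\|_\infty\le\begin{cases}K,&K\le1,\\K+g^{-1}(\ln n),&K>1.\end{cases}$$

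In particular, $\Gamma_K(\mathcal G)\le1+g^{-1}(\ln n)$ for every $K>0$.

*Proof.* In the time $\tau$, the closed loop is $x'=z+L\phi(z)$, which preserves the average. Put $\xi=\lambda_2\|\delta\|_2/\sqrt n$, so that $\xi\le\|z\|_\infty$. Convexity gives $s\phi(s)\ge\Phi(s)$. Therefore

$$\tfrac12(\xi^2)'=-\frac{\lambda_2^2}{n}\big(\delta^\top L\delta+z^\top\phi(z)\big)\le-\lambda_2\xi^2-\frac{\lambda_2^2}{n}\Phi(\xi).$$

Solutions are thus global, and $\xi'\le-\lambda_2\xi$. For $s\ge2$ we have $\Phi(s)\ge(s-1)e^{s-1}\ge s^3/8$. So $\xi'\le-\lambda_2^2\xi^2/(8n)$ while $\xi\ge2$. Using the latter inequality on $[0,\tau/2]$ and the former on $[\tau/2,\tau]$ gives

$$\xi(\tau)\le\max\Big\{2,\frac{16n}{\lambda_2^2\tau}\Big\}e^{-\lambda_2\tau/2}$$

for every initial state. Near $t_f$ we have $\phi(z)=0$, and so $u=O\big((t_f-t)^{\eta\lambda_2-1}\big)$. This proves 1).

Next, since $\phi$ is nondecreasing,

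$$\Big(\sum_i\Phi(z_i)\Big)'=-\phi(z)^\top Lz-\|L\phi(z)\|_2^2\le0.$$

Writing $Z=\|z(\tau)\|_\infty$, we get $\Phi(Z)\le n\Phi(K)$.

If $K\le1$, then $Z\le1$ at all times. Hence $z'=-Lz$, and the maximum principle gives $Z\le K$.

If $Z>K>1$, monotonicity of $(s-1)e^{-1/(s-1)}$ gives $g(Z)-g(K)\le\ln n$. A convex function with $g(0)=0$ is superadditive, so $g(Z-K)\le\ln n$. This proves 2). ∎

*Example 3.* The choice $g(s)=s$ limits the additive overshoot to $\ln n$, and $g(s)=e^s-1$ limits it to $\ln(1+\ln n)$. Given any positive sequence $\omega(n)\to\infty$, the entire function

$$g(s)=s+\sum_{k\ge2}\big(2s/\omega(k)\big)^k$$

satisfies $g(\omega(n))\ge2^n\ge\ln n$. This single law therefore has $\Gamma_K\le1+\omega(n)$ on all connected graphs of all sizes.

## VI. Conclusion

The deadline of the FwAT law (1) does not depend on the network, but its transient does. In the worst case over graphs, the amplification is $n^{(2-\sqrt2)/4+o(1)}$ for small errors and of order $n$ for sufficiently large ones. The first mechanism is present on all bounded-degree expanders, and the second on rings, paths and lattices. The law (11) reduces the amplification to any prescribed unbounded growth rate without additional messages.

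The constants in Theorem 1 and Corollary 1 are not optimized, and Theorem 4 gives no size-independent bound on control effort. We have not shown that (1) has unbounded amplification on every bounded-degree family. Nor have we decided whether a memoryless local law can combine average consensus, uniform convergence and constant amplification.

## Appendix: Proof of Lemma 6

Extend all sequences periodically. Write $r=-Lw$ and $y=L^2w$, so that

$$r_i=w_{i+1}-2w_i+w_{i-1},\qquad y_i=r_{i+1}-2r_i+r_{i-1}.$$

We have

$$n\langle z\,Lw\rangle=\sum_a(w_{a+1}-w_a)(z_{a+1}-z_a).$$

By reflection, it suffices to bound the contribution of the edges with $w_{a+1}>w_a$ by half of the claimed total. Call such an edge *steep* if $w_{a+1}>4w_a$.

*Step 1: edges that are not steep.* We use a discrete, maximal-function version of Glaeser's inequality [16]. Shift indices so that $a=0$, and put $p=w_1-w_0>0$. For $k\ge1$,

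$$0<w_{-k}=w_0-kp+\sum_{i=0}^{k-1}(k-i)r_{-i}\le w_0-kp+M_0\frac{k(k+1)}2,$$

with $M$ as in Lemma 2. Taking $k=\lceil2w_0/p\rceil$ gives $p\le M_0(k+1)\le2M_0w_1/p$.

Since $w_1\le4w_0$, we also have $z_1-z_0\le2p/w_1$. The edge therefore contributes at most $2p^2/w_1\le4M_0$. By Lemma 2, these edges contribute at most $8n\sqrt B$ in total.

*Step 2: one steep edge.* Again take $a=0$, and put $R=w_1/2$. Then $r_0\ge R$ and $w_1-w_0\ge R/2$. Define three indices:

- $b$ is the least positive index with $r_b<0$, which exists because $\langle r\rangle=0$;
- $c$ is the least index after $b$ with $r_c\ge0$, so $c\le n$;
- $k$ is the least positive index with $r_k<\frac R2(1-k/c)$, so $k\le b<c$.

Let $\psi_j=j$ for $0\le j\le k$, and $\psi_j=k(c-j)/(c-k)$ for $k\le j\le c$. Summation by parts gives

$$\sum_{j=1}^{c-1}\psi_jy_j=r_0+\frac{k}{c-k}\,r_c-\frac{c}{c-k}\,r_k\ge\frac R2.\tag{12}$$

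We claim that $w_j\ge R\psi_j^2/6$ for $1\le j<c$. For $j\le k$, the definition of $k$ gives $r_i\ge\frac R2(1-i/j)$ when $1\le i<j$. Hence

$$w_j=w_0+j(w_1-w_0)+\sum_{i=1}^{j-1}(j-i)r_i\ge\frac R{2j}\sum_{i=0}^{j-1}(j-i)^2\ge\frac{Rj^2}6.$$

The sequence $w$ is increasing on $[0,b]$, and it is concave and positive on $[b,c]$. So for $k\le j\le c$,

$$w_j\ge w_k\frac{c-j}{c-k}\ge\frac R6\psi_j^2.$$

This proves the claim. Inserting it in (12) gives $R/2\le\sqrt{6/R}\,\sum_{j=1}^{c-1}\sqrt{w_j}\,|y_j|$, that is,

$$w_1^{3/2}\le8\sqrt3\sum_{j=1}^{c-1}\sqrt{w_j}\,|y_j|.\tag{13}$$

*Step 3: all steep edges.* If a steep edge exists, $r$ takes both signs. Divide the ring into blocks, each consisting of a maximal run with $r\ge0$ followed by a maximal run with $r<0$. Assign a steep edge $(a,a+1)$ to the block containing $a$. The node $a$ lies in the first run of that block, and the sum in (13) stays within the block.

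If $a<a'$ are the left ends of steep edges in one block, then $w$ increases between them, so $w_{a'+1}>4w_{a+1}$. The sum of $w_{a+1}^{3/2}$ over the steep edges of a block is therefore at most $8/7$ times its last term. Apply (13) to the last steep edge of each block. Since $\frac87\cdot8\sqrt3<16$,

$$\sum_{\text{steep}}w_{a+1}^{3/2}\le16\sum_{j}\sqrt{w_j}\,|y_j|\le16n\sqrt Q.$$

By Hölder's inequality, the steep edges contribute at most

$$\big(16n\sqrt Q\big)^{2/3}\cdot2\big(n\langle|z|^3\rangle\big)^{1/3}\le13\,n\,\langle|z|^3\rangle^{1/3}Q^{1/3}.$$

Adding Step 1, doubling, and dividing by $n$ proves the lemma. ∎
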